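# UNCONSTRAINED POLYNOMIAL LAGRANGIANS IN NONLINEAR AND SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

We attach to a differentiable, nonconvex problem with equality, inequality and semidefinite constraints an explicit Lagrangian whose unconstrained stationary points yield all the Kuhn-Tucker points and nothing else. It is the objective plus a polynomial of degree five in the constraint values and auxiliary variables. For twice continuously differentiable data, its full Hessian at a stationary point is nonsingular exactly when strict complementarity holds and the linearized Kuhn-Tucker system is nonsingular. Newton's method then converges locally without an estimate of the active set. Mangasarian's Lagrangians are defined piecewise and use one variable per inequality. We show that no analytic Lagrangian of that form has the equivalence property; ours uses two. Finally, a closed constraint set admits a polynomial Lagrangian with this property if and only if it is semialgebraic, and degree three suffices if enough auxiliary variables are allowed.

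## 1. INTRODUCTION

In 1973 Mangasarian [13, Theorem 2.2] described a class of Lagrangians whose unconstrained stationary points give precisely the Kuhn-Tucker points of a nonconvex program. Rockafellar's Lagrangian [18], later studied for cone constraints by Shapiro and Sun [20], has this property but only one derivative. Mangasarian obtained as many derivatives as desired from terms $\psi((\alpha g_i(x)+y_i)_+)-\psi(y_i)$; see also Kiwiel [9] for the cubic case. All these functions are defined piecewise. So are the exact augmented Lagrangians of Di Pillo and Grippo [6], which also require a constraint qualification and a large penalty parameter.

The analytic Lagrangians known to us lose the equivalence. Modified barrier functions [17] restrict the sign of the multipliers. Squared multipliers [7] admit infeasible stationary points, and squared slack variables admit multipliers of the wrong sign. Lourenço, Fukuda and Fukushima [12] and Ding and Wright [5] therefore compare the squared slack problem with the original one through second order conditions. Li and Fukuda [11] recently met the same first order defect for the exponential cone. Levin, Kileel and Boumal [10, Theorem 2.4] showed that no smooth parametrization of a feasible set avoids it at a point whose tangent cone is not a subspace.

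Our aim is to obtain the full first order equivalence with a *polynomial Lagrangian*, by which we mean the objective plus a fixed polynomial in the constraint values and auxiliary variables. Theorem 2.4 does this by an explicit formula that also covers matrix inequalities. It needs no convexity, strict complementarity, second order condition or large parameter. Theorem 5.2 and corollary 5.3 determine all closed constraint sets for which such a Lagrangian exists. To our knowledge the equivalence is new even for one scalar inequality.

It is easy to write the Kuhn-Tucker conditions as polynomial equations. The difficulty is to make the equations a gradient system with no false solutions and with a nonsingular Jacobian at well-behaved true ones. Here too our Lagrangian differs from the twice differentiable ones generated in [13, Theorem 5.3], whose Hessians have a zero row for every inactive inequality. There are three costs: a second variable for each inequality, several stationary points for each Kuhn-Tucker point, and the loss of convexity in $x$. Theorem 5.4 states in what sense each is unavoidable.

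Sections 2 to 4 treat the problem

**1.1** $$\text{minimize } f(x)\quad\text{subject to}\quad G(x)\preceq 0,\quad h(x)=0,$$

where $f:R^n\to R$, $h:R^n\to R^p$ and $G:R^n\to\mathbb S$. Here $\mathbb S$ is the space of symmetric block diagonal $m\times m$ matrices with prescribed block sizes, and $\mathbb T$ is the space of lower triangular matrices with the same blocks. Both carry the inner product $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $A_+$ for the positive semidefinite part of $A\in\mathbb S$. In the *scalar case* all blocks have size one, $G=\operatorname{diag}(g_1,\dots,g_m)$, and 1.1 is the problem of [13].

Section 2 contains the equivalence theorem, the properties of the Hessian, and results on approximate stationary points. Section 3 gives an equality constrained dual problem and section 4 a Newton algorithm. Section 5 characterizes the optimality conditions that polynomial Lagrangians can express and gives the lower bounds. Proofs are collected in the appendix.

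## 2. EQUIVALENCE OF KUHN-TUCKER POINTS AND STATIONARY POINTS OF A POLYNOMIAL LAGRANGIAN

For $X,Y\in\mathbb S$ and $Z\in\mathbb T$ let

**2.1** $$\lambda(X,Y,Z)=\operatorname{tr}(XY^2)+\operatorname{tr}\big((Y-X)(Y-X-ZZ^\top)^2\big).$$

For any $\alpha>0$ define on $R^n\times\mathbb S\times\mathbb T\times R^p$

**2.2** $$L(x,Y,Z,v)=f(x)+\frac1\alpha\lambda(\alpha G(x),Y,Z)+v^\top h(x)+\frac\alpha2\|h(x)\|^2 .$$

In the scalar case the $i$th inequality contributes

$$y_i^2g_i(x)+\frac1\alpha\big(y_i-\alpha g_i(x)\big)\big(y_i-\alpha g_i(x)-z_i^2\big)^2 .$$

The first term is the classical squared multiplier term. The second supplies the missing sign conditions through $y_i-\alpha g_i=z_i^2$. It is also stationary in $z_i$ when $z_i=0$ or $y_i=\alpha g_i$, but there $\partial L/\partial y_i>0$ unless $g_i=y_i=z_i=0$. Triangular factors have been used before to remove semidefinite constraints, for instance in [3].

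Let $L^0(x,U,v)=f(x)+\langle U,G(x)\rangle+v^\top h(x)$. Numerical subscripts on $\nabla$ and $\lambda$ denote differentiation with respect to the corresponding arguments. The Kuhn-Tucker conditions are

**2.3** $$\nabla_1L^0(\bar x,\bar U,\bar v)=0,\quad h(\bar x)=0,\quad G(\bar x)\preceq0,\quad \bar U\succeq0,\quad \bar UG(\bar x)=0 .$$

*Strict complementarity* means that $\bar U-G(\bar x)$ is positive definite.

**2.4 Equivalence theorem.** *Let $\alpha>0$ and let $f,G,h$ be differentiable at $\bar x$.*

*(a) If $(\bar x,\bar U,\bar v)$ satisfies 2.3, then the equations*

**2.5** $$\bar Y=\bar U^{1/2},\qquad \bar Z\bar Z^\top=\bar Y-\alpha G(\bar x)$$

*have a solution in $\mathbb S\times\mathbb T$, and every solution makes $(\bar x,\bar Y,\bar Z,\bar v)$ a stationary point of $L$. Under strict complementarity there are exactly $2^m$ solutions.*

*(b) If $(\bar x,\bar Y,\bar Z,\bar v)$ is any stationary point of $L$, then 2.3 and 2.5 hold with $\bar U=\bar Y^2$, and $L(\bar x,\bar Y,\bar Z,\bar v)=f(\bar x)$.*

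Thus a local solution of 1.1 at which a constraint qualification holds yields a stationary point. For a convex problem every stationary point yields a global solution.

We turn to second derivatives. For $d\in R^n$ let $G_d$ be the derivative of $G$ at $\bar x$ in the direction $d$, and let $G^*:\mathbb S\to R^n$ be the adjoint of $d\mapsto G_d$. Put $H=\nabla_{11}L^0(\bar x,\bar U,\bar v)$.

**2.6 Theorem (The Hessian of $L$).** *Let $f,G,h$ be twice continuously differentiable near $\bar x$, and let 2.3 and 2.5 hold.*

*(a) For each $\alpha>0$, the full Hessian $\nabla^2L(\bar x,\bar Y,\bar Z,\bar v)$ is nonsingular if and only if strict complementarity holds and the system*

**2.7** $$Hd+G^*(\delta U)+\nabla h(\bar x)^\top\delta v=0,\qquad \nabla h(\bar x)d=0,\qquad \bar UG_d+\delta U\,G(\bar x)=0$$

*has only the zero solution $(d,\delta U,\delta v)\in R^n\times\mathbb S\times R^p$.*

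*(b) Suppose $d^\top Hd>0$ for all $d\ne0$ with $\nabla h(\bar x)d=0$ and $(\bar U-G(\bar x))G_d=0$. Then $\nabla_{11}L(\bar x,\bar Y,\bar Z,\bar v)$ is positive definite for all large $\alpha$, with $\bar Z$ depending on $\alpha$ through 2.5.*

In the scalar case the hypothesis of (b) follows from those of [13, Theorem 2.5]. Inactive constraints also contribute curvature to $L$, so positive definiteness of $\nabla_{11}L$ does not by itself certify a local minimum of 1.1.

**2.8 Remark.** Under strict complementarity, 2.7 has only the zero solution if the following standard conditions [19] hold, where $\dagger$ denotes the pseudoinverse:

(i) $\delta U\,G(\bar x)=0$ and $G^*(\delta U)+\nabla h(\bar x)^\top\delta v=0$ imply $(\delta U,\delta v)=0$.

(ii) $d^\top Hd-2\operatorname{tr}(\bar UG_dG(\bar x)^\dagger G_d)>0$ for all $d\neq0$ with $\nabla h(\bar x)d=0$ and $\bar UG_d\bar U=0$.

In the scalar case these are linear independence of the active gradients and second order sufficiency.

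The equivalence persists for approximate stationary points.

**2.9 Theorem (Approximate stationary points).** *Let $f,G,h$ be continuously differentiable and let $\alpha>0$.*

*(a) Let $x^j\to\bar x$ and $\nabla L(x^j,Y^j,Z^j,v^j)\to0$. If the multiplier estimates $\lambda_1(\alpha G(x^j),Y^j,Z^j)$ and $v^j$ are bounded, then $Y^j$ and $Z^j$ are bounded and $\bar x$ is a Kuhn-Tucker point.*

*(b) In the scalar case there is a constant $c$, depending only on $m$ and $\alpha$, with the following property. At any point where $\|\nabla L(x,y,z,v)\|\le\varepsilon\le1$, the multipliers $u_i=y_i^2$ and $\hat v=v+\alpha h(x)$ satisfy*

$$\|\nabla_1L^0(x,u,\hat v)\|+\|h(x)\|+\sum_{i=1}^m\Big(\sqrt{u_i}\,|g_i(x)|+g_i(x)_+^2\Big)\le c\,(1+\|\nabla g(x)\|)\,\varepsilon^{4/5}.$$

## 3. DUALITY

We do not claim weak duality for $L$ itself. It is recovered by applying $\lambda$ to a slack matrix $S\in\mathbb S$. With $W\in\mathbb S$ let

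**3.1** $$\hat L=f(x)+\langle W,G(x)-S\rangle+\frac\alpha2\|G(x)-S\|^2+\lambda(S,Y,Z)+v^\top h(x)+\frac\alpha2\|h(x)\|^2,$$

and consider the dual problem

**3.2** $$\underset{x,S,Y,Z,W,v}{\text{maximize}}\ \ \hat L\qquad\text{subject to}\qquad\nabla_{(x,S,Y,Z)}\hat L=0 .$$

Like the dual in [13], this problem has only equality constraints. In addition its data are polynomial whenever those of 1.1 are.

**3.3 Duality theorem.** *Let $f,G,h$ be differentiable and let $\alpha>0$.*

*(a) For every $(x,W,v)$ the equations $\nabla_{(S,Y,Z)}\hat L=0$ are solvable. At every solution $\hat L$ equals Rockafellar's Lagrangian*

$$f(x)+\frac1{2\alpha}\big(\|(W+\alpha G(x))_+\|^2-\|W\|^2\big)+v^\top h(x)+\frac\alpha2\|h(x)\|^2 .$$

*(b) Let $f$ be convex, $G$ convex with respect to $\preceq$, and $h$ affine. If $\hat x$ is feasible for 1.1, then at every feasible point of 3.2*

$$f(\hat x)\ \ge\ \hat L+\frac\alpha2\big(\|G(x)-S\|^2+\|h(x)\|^2\big).$$

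*(c) Under the hypotheses of (b), let 1.1 have a Kuhn-Tucker point. Then the two optimal values are equal and attained. The solutions of 3.2 are exactly the stationary points of $\hat L$, and the $x$-component of each solves 1.1.*

## 4. A COMPUTATIONAL ALGORITHM

**4.1 Newton algorithm.** Fix $\alpha>0$ and write $w=(x,Y,Z,v)$. Given $w^j$, obtain $w^{j+1}$ from

$$\nabla^2L(w^j)(w^{j+1}-w^j)=-\nabla L(w^j).$$

**4.2 Local convergence of algorithm 4.1.** *Let $f,G,h$ be twice continuously differentiable near $\bar x$. Let $(\bar x,\bar U,\bar v)$ satisfy 2.3 with strict complementarity, and let 2.7 have only the zero solution. Let $\bar w$ be any of the $2^m$ corresponding stationary points. For $w^0$ near $\bar w$ the iterates are well defined and converge superlinearly to $\bar w$. The rate is quadratic if the second derivatives of the data are Lipschitz near $\bar x$.*

The corresponding result [13, Theorem 4.3] takes $\alpha$ large and discards constraints by means of a threshold whose admissible size depends on the unknown solution. Neither device is needed here. The rates are the classical ones, and we claim no improvement on the rates of other Newton-type methods.

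## 5. GENERATION OF POLYNOMIAL LAGRANGIANS

Consider now the minimization of $f(x)$ subject to $g(x)\in K$, where $K\subset R^k$ is nonempty and closed. We look for Lagrangians

**5.1** $$L(x,\eta)=f(x)+\Lambda(g(x),\eta),\qquad \eta\in R^N,$$

and call $\Lambda:R^k\times R^N\to R$ the *kernel*. A point $(\xi,\eta)$ with $\nabla_2\Lambda(\xi,\eta)=0$ is a *critical point*, and it *lies over* the pair $(\xi,\nabla_1\Lambda(\xi,\eta))$. Let $\Gamma(\Lambda)$ be the set of these pairs.

By the chain rule, $x$ is part of a stationary point of 5.1 exactly when

$$\nabla f(x)+\nabla g(x)^\top\mu=0\quad\text{for some }\mu\text{ with }(g(x),\mu)\in\Gamma(\Lambda).$$

The choices $g(x)=x$ and $f(x)=-\mu^\top x$ show that different sets give different conditions. So a kernel expresses the condition defined by a set $\Gamma$, for all $f$ and $g$, if and only if $\Gamma(\Lambda)=\Gamma$.

A critical point of a $C^2$ kernel is *regular* if the derivative of $\nabla_2\Lambda$ with respect to $(\xi,\eta)$ has rank $N$ there. Equivalently, the derivative of the full gradient $\nabla\Lambda$ in a direction $(0,\delta\eta)$ vanishes only for $\delta\eta=0$. Regularity is necessary for the Hessian of 5.1 to be nonsingular (lemma A.4).

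These notions come from the theory of generating families, in which smooth Lagrangian submanifolds are represented locally by smooth regular kernels [8]. The next theorem is global, allows singular sets, and produces a polynomial. We write $\Gamma^\circ$ for the set of points of $\Gamma$ near which it is a $k$-dimensional analytic submanifold.

**5.2 Theorem (Generation of polynomial kernels).** *For a nonempty set $\Gamma\subset R^k\times R^k$ the following are equivalent.*

*(i) $\Gamma$ is semialgebraic, and $\mu(t)^\top\dot\xi(t)=0$ along every semialgebraic $C^1$ curve $(\xi(t),\mu(t))$ in $\Gamma$.*

*(ii) $\Gamma=\Gamma(\Lambda)$ for a polynomial kernel $\Lambda$ that vanishes at its critical points.*

*In that case $\Lambda$ can be chosen of degree at most three, with finitely many critical points over each pair, and with all critical points over $\Gamma^\circ$ regular.*

The vanishing condition says that $L=f$ at stationary points; it corresponds to condition (viii) of [13]. A kernel of degree at most two generates an affine set, so degree three is the least possible for every other $\Gamma$.

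**5.3 Corollary.** *Let $N_K$ be the Fréchet, the limiting or the Clarke normal cone, and let $\Gamma=\{(\xi,\mu)\mid\xi\in K,\ \mu\in N_K(\xi)\}$.*

*(a) A polynomial kernel with $\Gamma(\Lambda)=\Gamma$ exists if and only if $K$ is semialgebraic.*

*(b) In that case there is one of degree at most three with the following property. For any $C^2$ functions $f,g$ and almost every $(a,b)\in R^n\times R^k$, the Lagrangian 5.1 formed from $f(x)-a^\top x$ and $g(x)+b$ has a nonsingular Hessian at every stationary point.*

This covers second order and copositive cones, complementarity constraints, and bounds on cardinality or rank. The construction may use very many variables, and we claim no analogue of theorem 2.9 for it.

We close with the limits on further improvement. Let $\Gamma_{\mathbb S}=\{(X,U)\in\mathbb S\times\mathbb S\mid X\preceq0,\ U\succeq0,\ UX=0\}$.

**5.4 Theorem (Lower bounds).** *Let $\Gamma(\Lambda)=\Gamma_{\mathbb S}$.*

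*(a) If $m=1$ and $\Lambda$ is real analytic, then $N\ge2$.*

*(b) In the scalar case, if $\Lambda$ is real analytic and its critical points over $(0,0)$ form a bounded set, then $N\ge m+1$. A polynomial kernel attains this bound.*

*(c) In the scalar case, let $\Lambda$ be a polynomial with finitely many critical points over each pair. Then at least $2^m$ of them lie over some strictly complementary pair.*

*(d) If $\Lambda$ is $C^2$, no critical point over a pair with $U-X$ singular is regular.*

*(e) If $m=1$ and $\Lambda$ is real analytic, then $\Lambda(\cdot,\eta)$ cannot be convex and nondecreasing for every $\eta$.*

By (a), no function $\lambda(\xi,\eta)$ satisfying conditions (i) and (ii) of [13, Theorem 2.2] is analytic. Moreover, the two variables per inequality in 2.2 are the fewest possible for an analytic Lagrangian with a separate term for each inequality. The kernel that attains (b) couples the inequalities and is not regular. For $m\ge2$ we do not know whether fewer than $2m$ variables are compatible with regularity over all strictly complementary pairs.

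## APPENDIX

We begin with two lemmas.

**A.1 Lemma.** *(a) $\lambda_2=0$ and $\lambda_3=0$ if and only if $X\preceq0$, $Y\succeq0$, $XY=0$ and $ZZ^\top=Y-X$. In that case $\lambda=0$ and $\lambda_1=Y^2$.*

*(b) Such a point is regular for the kernel $\lambda$, with $\eta=(Y,Z)$, if $Y-X$ is positive definite.*

**Proof.** Put $P=Y-X$, $D=P-ZZ^\top$ and $B=PD+DP$. Let $\operatorname{low}$ denote the lower triangular part, diagonal included. The differential of $\operatorname{tr}(PD^2)$ is $\langle D^2,\delta P\rangle+\langle B,\delta D\rangle$. Hence

**A.2** $$\lambda_1=Y^2-D^2-B,\qquad\lambda_2=XY+YX+D^2+B,\qquad\lambda_3=-2\operatorname{low}(BZ).$$

(a) The four stated conditions give $D=B=0$. Then $\lambda_2$, $\lambda_3$ and $\lambda$ vanish, and $\lambda_1=Y^2$.

Conversely let $\lambda_2=0$ and $\lambda_3=0$. Since $2(XY+YX)=(X+Y)^2-P^2$, the first equation gives

**A.3** $$\|(X+Y)w\|^2+2\|Dw\|^2+4(Pw)^\top Dw=\|Pw\|^2\qquad\text{for all }w\in R^m .$$

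We first show that $B=0$. By $\lambda_3=0$ the matrix $BZ$ is strictly upper triangular. So is $Z^\top BZ$, which is also symmetric and therefore zero. If $Z^\top w=0$, then $Dw=Pw$, and A.3 gives $5\|Dw\|^2\le0$. Hence $Dw=Pw=0$ and $Bw=0$. Thus $B$ annihilates $\ker Z^\top$, and its bilinear form vanishes on $\operatorname{range}Z$. These two subspaces span $R^m$, so $B=0$.

Next we show that $D=0$. Suppose $Dw=\theta w$ with $\|w\|=1$ and $\theta\ne0$. From $0=w^\top Bw=2\theta\,w^\top Pw$ we get

$$\|Z^\top w\|^2=w^\top(P-D)w=-\theta .$$

So every nonzero eigenvalue of $D$ is negative. Now $B=0$ gives $D(Pw)=-\theta Pw$. Since $-\theta>0$ is not an eigenvalue, $Pw=0$. Then A.3 gives $2\theta^2\le0$, a contradiction.

It follows that $P=ZZ^\top\succeq0$ and, by A.3, that $P^2=A^2$ for $A=X+Y$. Hence $P=|A|$, so $Y=(A+|A|)/2$ and $X=(A-|A|)/2$. This gives the four conditions.

(b) Suppose the derivatives of the three expressions A.2 vanish in a direction $(0,\delta Y,\delta Z)$. Since $D=B=0$, we have $\delta B=P\,\delta D+\delta D\,P$ and

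$$Y\delta Y+\delta Y\,Y=\delta B,\qquad X\delta Y+\delta Y\,X=-\delta B,\qquad\operatorname{low}(\delta B\,Z)=0 .$$

As above, the last equation gives $Z^\top\delta B\,Z=0$. Since $Z$ is invertible, $\delta B=0$. The first two equations then give $P\delta Y+\delta Y\,P=0$. The map $A\mapsto PA+AP$ is injective because $P\succ0$, so $\delta D=\delta Y=0$. Therefore $\delta Z\,Z^\top+Z\,\delta Z^\top=0$. The lower triangular matrix $Z^{-1}\delta Z$ is then skew symmetric, and $\delta Z=0$. ∎

**A.4 Lemma.** *Let $\Lambda$ be $C^2$.*

*(a) Near a regular critical point, the critical points form a $k$-dimensional $C^1$ manifold on which $(\xi,\eta)\mapsto(\xi,\nabla_1\Lambda)$ is an immersion. Let $\mathcal T$ be the image of its tangent space at that point.*

*(b) Let $f,g$ be $C^2$ and let $(x,\eta)$ be a stationary point of 5.1. Put $\mu=\nabla_1\Lambda(g(x),\eta)$ and $H=\nabla^2(f+\mu^\top g)(x)$. Then $\nabla^2L(x,\eta)$ is nonsingular if and only if $(g(x),\eta)$ is regular and the system*

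$$Hd+\nabla g(x)^\top\delta\mu=0,\qquad(\nabla g(x)d,\delta\mu)\in\mathcal T$$

*has only the zero solution.*

**Proof.** (a) The implicit function theorem gives the manifold. Its tangent space is defined by $\nabla_{21}\Lambda\,\delta\xi+\nabla_{22}\Lambda\,\delta\eta=0$. The differential of the map sends a tangent vector to $(\delta\xi,\delta\mu)$, where $\delta\mu=\nabla_{11}\Lambda\,\delta\xi+\nabla_{12}\Lambda\,\delta\eta$. If this image is zero, then $\nabla_{12}\Lambda\,\delta\eta=0$ and $\nabla_{22}\Lambda\,\delta\eta=0$, so $\delta\eta=0$ by regularity.

(b) With $\delta\xi=\nabla g(x)d$ and $\delta\mu$ as above,

$$\nabla^2L\,(d,\delta\eta)=\big(Hd+\nabla g(x)^\top\delta\mu,\ \ \nabla_{21}\Lambda\,\delta\xi+\nabla_{22}\Lambda\,\delta\eta\big).$$

If regularity fails, there is a nonzero null vector $(0,\delta\eta)$. If it holds, then by (a) the map $(d,\delta\eta)\mapsto(d,\delta\mu)$ is a bijection from the null space onto the solutions of the stated system. ∎

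### Proof of Theorem 2.4

By lemma A.1, the gradients of $L$ in $Y$, $Z$ and $v$ vanish exactly when

$$G(\bar x)\preceq0,\quad \bar Y\succeq0,\quad G(\bar x)\bar Y=0,\quad \bar Z\bar Z^\top=\bar Y-\alpha G(\bar x),\quad h(\bar x)=0 .$$

In that case $L=f(\bar x)$ and $\nabla_1L=\nabla_1L^0(\bar x,\bar Y^2,\bar v)$. Since $\bar Y$ and $\bar Y^2$ have the same range, $G(\bar x)\bar Y=0$ is equivalent to $\bar Y^2G(\bar x)=0$. This proves (b) and the stationarity assertion in (a).

Under 2.3 the matrix $\bar U^{1/2}-\alpha G(\bar x)$ is positive semidefinite, so it has a Cholesky factor in $\mathbb T$. Its kernel is $\ker\bar U\cap\ker G(\bar x)$, which is also the kernel of $\bar U-G(\bar x)$. Under strict complementarity it is therefore nonsingular. Two factors then differ on the right by an orthogonal lower triangular matrix, that is, by one of the $2^m$ diagonal sign matrices. ∎

### Proof of Theorem 2.6

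(a) The kernel of 2.2 is the sum of two kernels in separate variables. The equality kernel $v^\top\xi+\frac\alpha2\|\xi\|^2$ is regular, with $\mathcal T=\{0\}\times R^p$. The kernel $\alpha^{-1}\lambda(\alpha X,Y,Z)$ generates $\Gamma_{\mathbb S}$. It is regular under strict complementarity by lemma A.1(b). It is not regular otherwise, by theorem 5.4(d), whose proof uses only lemma A.4.

Assume strict complementarity. Differentiating $UX=0$ shows that the space $\mathcal T$ of the second kernel is contained in

$$\mathcal T_0=\{(\delta X,\delta U)\mid \bar U\delta X+\delta U\,G(\bar x)=0\}.$$

Diagonalize $\bar U$ and $G(\bar x)$ simultaneously within each block, with eigenvalues $u_i$ and $\gamma_i$. For each $i$ exactly one of $u_i,\gamma_i$ is nonzero. The equations of $\mathcal T_0$ become $u_i\delta X_{ij}+\gamma_j\delta U_{ij}=0$. They impose exactly one independent condition for each unordered pair $\{i,j\}$ in a block, including $i=j$. Hence $\dim\mathcal T_0=\dim\mathbb S=\dim\mathcal T$, and $\mathcal T=\mathcal T_0$. The system in lemma A.4(b) is now 2.7.

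(b) Let $P_\alpha=\bar U^{1/2}-\alpha G(\bar x)$. With $\bar Y,\bar Z$ fixed, the matrix $D$ of lemma A.1 equals $-\alpha(G(x)-G(\bar x))$. Consequently

$$d^\top\nabla_{11}L\,d=d^\top Hd+2\alpha\operatorname{tr}(P_\alpha G_d^2)+\alpha\|\nabla h(\bar x)d\|^2 .$$

For $\alpha\ge1$ we have $P_\alpha\succeq P_1$. So this is at least $d^\top Hd+\alpha q(d)$, where $q(d)=2\|P_1^{1/2}G_d\|^2+\|\nabla h(\bar x)d\|^2$. Since $\ker P_1=\ker(\bar U-G(\bar x))$, the hypothesis says that $H$ is positive definite on the null space of the semidefinite form $q$. By Debreu's theorem [4], $H+\alpha q$ is positive definite for large $\alpha$. ∎

### Proof of Remark 2.8

Let $(d,\delta U,\delta v)$ solve 2.7, and let $\Pi$ be the orthogonal projection onto the range of $G(\bar x)$. Then $I-\Pi$ projects onto the range of $\bar U$. Multiplying the last equation of 2.7 on the right by $\bar U$ and by $G(\bar x)^\dagger$ gives

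$$\bar UG_d\bar U=0,\qquad\delta U\,\Pi=-\bar UG_dG(\bar x)^\dagger .$$

Thus $(I-\Pi)G_d(I-\Pi)=0$ and $\Pi\,\delta U\,\Pi=0$, so that

$$\langle\delta U,G_d\rangle=2\operatorname{tr}\big((I-\Pi)\delta U\,\Pi G_d\big)=-2\operatorname{tr}(\bar UG_dG(\bar x)^\dagger G_d).$$

The first two equations of 2.7 give $d^\top Hd+\langle\delta U,G_d\rangle=0$. By (ii), $d=0$. Then (i) gives $(\delta U,\delta v)=0$. ∎

### Proof of Theorem 2.9

For $t>0$ the scaling $(X,Y,Z)\mapsto(tX,tY,t^{1/2}Z)$ multiplies $\lambda_1$ and $\lambda_2$ by $t^2$, and $\lambda_3$ by $t^{5/2}$.

(a) Suppose $t_j=\max(\|Y^j\|,\|Z^j\|^2)\to\infty$ along a subsequence. Apply the scaling with $t=1/t_j$ to $(\alpha G(x^j),Y^j,Z^j)$. A further subsequence converges to a nonzero point $(0,Y,Z)$ at which $\lambda_1,\lambda_2,\lambda_3$ all vanish. Lemma A.1 gives $Y^2=0$ and $ZZ^\top=Y=0$, a contradiction. So the sequence is bounded. Its cluster points are stationary, and theorem 2.4(b) applies.

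(b) We claim that for some $c_0$ and all real $\xi,\eta,\zeta$

**A.5** $$|\lambda_1-\eta^2|+|\xi\eta|+\xi_+^2\le c_0\big(|\lambda_2|+|\lambda_3|^{4/5}\big),$$

with the derivatives evaluated at $(\xi,\eta,\zeta)$. Both sides scale by $t^2$, so it suffices to work on the compact set $\xi^2+\eta^2+\zeta^4=1$.

A critical point on this set has $\eta-\xi>0$ and is regular. Near it $(\lambda_2,\lambda_3)$ is a submersion. Hence the distance to the critical set is at most a constant times $|\lambda_2|+|\lambda_3|$, and so at most a constant times $|\lambda_2|+|\lambda_3|^{4/5}$. The left side of A.5 is locally Lipschitz and vanishes on the critical set, so A.5 holds near that point. At the other points the right side is positive. Compactness proves the claim.

Apply A.5 at $(\alpha g_i(x),y_i,z_i)$, where $|\lambda_2|,|\lambda_3|\le\alpha\varepsilon$. The result follows from $\nabla_vL=h(x)$ and

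$$\nabla_1L-\nabla_1L^0(x,u,\hat v)=\sum_i\big(\lambda_1(\alpha g_i(x),y_i,z_i)-y_i^2\big)\nabla g_i(x).\qquad∎$$

### Proof of Theorem 3.3

(a) Put $U=W+\alpha(G(x)-S)$. By lemma A.1, $\nabla_{(S,Y,Z)}\hat L=0$ holds exactly when $(S,U)\in\Gamma_{\mathbb S}$, $Y=U^{1/2}$ and $ZZ^\top=Y-S$. Since $U+\alpha S=W+\alpha G(x)$, the first condition holds exactly when $U=(W+\alpha G(x))_+$. So solutions exist. At each of them $\lambda=0$ and

$$\langle W,G(x)-S\rangle+\frac\alpha2\|G(x)-S\|^2=\frac{\|U\|^2-\|W\|^2}{2\alpha}.$$

(b) Let $\hat v=v+\alpha h(x)$. Dual feasibility gives $U\succeq0$ and $\nabla_1L^0(x,U,\hat v)=0$. By convexity,

$$f(\hat x)\ge L^0(\hat x,U,\hat v)\ge L^0(x,U,\hat v).$$

Since $\langle U,S\rangle=0$ and $\lambda=0$, the last expression equals $\hat L+\frac\alpha2(\|G(x)-S\|^2+\|h(x)\|^2)$.

(c) The stationary points of $\hat L$ are the dual feasible points with $S=G(x)$ and $h(x)=0$. By (a), at such a point $(x,W,v)$ satisfies 2.3 and $\hat L=f(x)$, and every solution of 2.3 arises in this way. By (b) these points solve 3.2, their $x$-components solve 1.1, and the optimal values agree. Applying (b) with an optimal $\hat x$ shows that every dual solution has $S=G(x)$ and $h(x)=0$. ∎

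### Proof of Theorem 4.2

The map $\nabla L$ is $C^1$ near its zero $\bar w$, and its Jacobian there is nonsingular by theorem 2.6(a). The Jacobian is locally Lipschitz if the second derivatives of the data are. These are the hypotheses under which Newton's method converges locally with superlinear and quadratic rate, respectively [15, 10.2.2]. ∎

### Facts from real algebraic geometry

A *Nash manifold* is a semialgebraic analytic submanifold of a Euclidean space. Each of its tangent vectors is the velocity of a semialgebraic analytic curve in it. Besides the Tarski-Seidenberg theorem we use the following results.

- **(F1)** A semialgebraic set-valued map with nonempty values on an interval has a semialgebraic selection, which is $C^1$ except at finitely many points [1].
- **(F2)** A semialgebraic set has a finite Whitney stratification into Nash manifolds [1, §9.7]. The points near which it is an analytic submanifold of a given dimension form a semialgebraic set [21].
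- **(F3)** An open semialgebraic set is a finite union of sets $\{p_1>0,\dots,p_l>0\}$ with polynomial $p_i$ [1, Theorem 2.7.2].
- **(F4)** (Artin-Mazur) A connected Nash manifold of dimension $d$ is the diffeomorphic image, under a coordinate projection, of an open semialgebraic subset of a nonsingular real algebraic set of dimension $d$ [1, Theorem 8.4.4].
- **(F5)** A nonsingular algebraic set of dimension $d$ in $R^e$ is covered by finitely many sets $\{q\neq0\}$, with $q$ polynomial, in each of which it is the zero set of $e-d$ polynomials with independent gradients [1, §3.3].
- **(F6)** For a polynomial map from a real algebraic set to $R^m$, the Euler characteristic of the fibre over $\xi$ is a finite sum of signs of polynomials in $\xi$ [16].

**A.6 Lemma.** *Let $\mathcal M$ be a Nash manifold of dimension $d$. There are finitely many pairs $(F,\pi)$, with $F:R^r\to R^{r-d}$ polynomial and $\pi$ linear, with the following properties. The Jacobian $\nabla F$ has full rank on $V=F^{-1}(0)$. The map $\pi|_V$ is a local diffeomorphism into $\mathcal M$ with finite fibres. The sets $\pi(V)$ cover $\mathcal M$.*

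**Proof.** Treat the finitely many components of $\mathcal M$ separately. By (F4), a component is the diffeomorphic projection of $\mathcal A\cap O$, with $\mathcal A$ nonsingular algebraic and $O$ open semialgebraic. By (F3) and (F5), $\mathcal A\cap O$ is a finite union of relatively open sets

$$\{F_0=0,\ p_0>0,\dots,p_l>0\}$$

on which $\nabla F_0$ has full rank; here $p_0=q^2$. Introduce variables $t_0,\dots,t_l$ and let $F=(F_0,\ t_0^2p_0-1,\dots,t_l^2p_l-1)$. On $V$ the Jacobian is block triangular and of full rank, because $2t_ip_i\neq0$. Forgetting the $t_i$ is a $2^{l+1}$-sheeted covering of the displayed set. ∎

### Proof of Theorem 5.2

(ii) ⟹ (i). The set $\Gamma(\Lambda)$ is a polynomial image of an algebraic set, hence semialgebraic. Given a curve in it, use (F1) to choose critical points $(\xi(t),\eta(t))$ over the curve. Differentiating $\Lambda(\xi(t),\eta(t))=0$ gives $\mu(t)^\top\dot\xi(t)=0$ for all but finitely many $t$, and by continuity for all $t$.

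(i) ⟹ (ii). By (i), the form $\mu^\top d\xi$ vanishes on every Nash manifold $\mathcal M\subset\Gamma$. Take a pair $(F,\pi)$ from lemma A.6 for such an $\mathcal M$, and write $\pi(a)=(s(a),u(a))$. For $a\in V$ the vector $\nabla s^\top u(a)$ is orthogonal to the tangent space of $V$. So there is exactly one $\nu$ with

**A.7** $$\nabla F(a)^\top\nu=\nabla s^\top u(a).$$

We build kernels for finitely many pieces of $\Gamma$, combine them, and then lower the degree.

*Step 1: the set $\Gamma\setminus\Gamma^\circ$.* By (F2) this set is a finite union of Nash manifolds. For each of their pairs $(F,\pi)$ take the kernel

$$u(a)^\top(\xi-s(a))+\nu^\top F(a)+w\|\xi-s(a)\|^2+w^3/3,\qquad\eta=(a,\nu,w).$$

Stationarity in $w$ means $w=0$ and $\xi=s(a)$. Stationarity in $\nu$ means $a\in V$. Stationarity in $a$ is then A.7. So there is one critical point for each $a\in V$ and no other. It lies over $\pi(a)$, and the kernel vanishes there.

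*Step 2: the set $\Gamma^\circ$.* Write a tangent space of the Nash manifold $\Gamma^\circ$ as $\{(A\theta,C\theta)\mid\theta\in R^k\}$. The exterior derivative of $\mu^\top d\xi$ vanishes on $\Gamma^\circ$, so $A^\top C=C^\top A$. Hence

**A.8** $$(C-iA)^*(C-iA)=A^\top A+C^\top C\succ0 .$$

Thus $\det(C-cA)$ is a nonzero polynomial in $c$ of degree at most $k$. For $c=0,\dots,k$ let $\Gamma_c$ be the open semialgebraic subset of $\Gamma^\circ$ on which $(\xi,\mu)\mapsto\mu-c\xi$ is a local diffeomorphism. These sets cover $\Gamma^\circ$. For each pair $(F,\pi)$ of $\Gamma_c$ take the kernel

$$u(a)^\top(\xi-s(a))+\frac c2\|\xi-s(a)\|^2+\nu^\top F(a),\qquad\eta=(a,\nu).$$

The matrix $E=\nabla u-c\nabla s$ maps each tangent space of $V$ bijectively onto $R^k$. The critical points are given by

$$a\in V,\qquad E^\top(\xi-s(a))-\nabla s^\top u(a)+\nabla F(a)^\top\nu=0 .$$

Pairing the equation with tangent vectors of $V$ gives $\xi=s(a)$, and what remains is A.7. Again there is one critical point for each $a\in V$, it lies over $\pi(a)$, and the kernel vanishes there.

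These critical points are regular. Suppose the derivative of the full gradient vanishes in a direction $(0,\delta a,\delta\nu)$. The $\nu$-component gives $\nabla F\,\delta a=0$ and the $\xi$-component gives $E\,\delta a=0$, so $\delta a=0$. The $a$-component then gives $\nabla F^\top\delta\nu=0$, so $\delta\nu=0$.

*Step 3: unions.* Let $\Lambda^1,\dots,\Lambda^J$ be the kernels from steps 1 and 2. Adding squares of new variables preserves their properties, so we may assume that all use the same $\eta$. Let $\omega(\sigma)=\prod_{j=1}^J(\sigma-j)$, and let $\ell_j$ be the Lagrange interpolation polynomials for the nodes $1,\dots,J$. Put

$$\Lambda(\xi,\eta,\sigma,\tau)=\sum_j\ell_j(\sigma)\Lambda^j(\xi,\eta)+\tau\,\omega(\sigma).$$

Stationarity in $\tau$ forces $\sigma=j$ for some $j$. Stationarity in $\eta$ then says that $(\xi,\eta)$ is critical for $\Lambda^j$. Stationarity in $\sigma$ determines $\tau$, because $\omega'(j)\ne0$. At such a point $\Lambda$ and its $\xi$-gradient agree with those of $\Lambda^j$. Hence $\Gamma(\Lambda)=\Gamma$, with finitely many critical points over each pair, and $\Lambda$ vanishes at all of them.

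In the regularity test the $\tau$-component gives $\delta\sigma=0$. Regularity for $\Lambda^j$ then gives $\delta\eta=0$, and the $\sigma$-component gives $\delta\tau=0$. Only the kernels of step 2 have critical points over $\Gamma^\circ$, so all critical points over $\Gamma^\circ$ are regular.

*Step 4: the degree.* Suppose $\Lambda(\xi,\eta)$ has a monomial of degree above three. In that monomial replace a quadratic factor $q(\xi,\eta)$ by a new variable $w$. The result has the form $\Lambda+(w-q)\rho$ with $\rho$ a polynomial in $(\xi,\eta)$. With one more variable $\beta$ put

$$\tilde\Lambda=\Lambda+(w-q)\rho+\beta(w-q).$$

In the coordinates $w_1=w-q$ and $w_2=\beta+\rho$ this is $\Lambda+w_1w_2$. The change of coordinates is a diffeomorphism that fixes $\xi$. It therefore preserves critical points, their values, the pairs they lie over, and regularity. Adding $w_1w_2$ preserves these as well. The operation lowers the sum of $(\text{degree}-3)_+$ over all monomials, so finitely many repetitions give degree at most three. ∎

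### Proof of Corollary 5.3

(a) If the kernel exists, then $K$ is a projection of $\Gamma(\Lambda)$ and hence semialgebraic.

Conversely let $K$ be semialgebraic. Then so is $\Gamma$, by the Tarski-Seidenberg theorem. We check the curve condition by the stratification argument of [2]. Take a Whitney stratification of $K$. A Fréchet normal at $\xi$ is orthogonal to the stratum through $\xi$. By Whitney's condition (a) the same holds for limiting normals. It then holds for Clarke normals, which form their closed convex hull. Except at finitely many $t$, a semialgebraic curve $\xi(t)$ stays locally in one stratum. So $\mu^\top\dot\xi=0$ there, and by continuity everywhere. Theorem 5.2 applies.

(b) Take the kernel of theorem 5.2. The computation A.8 applies to any Nash manifold in $\Gamma$ and shows that its dimension is at most $k$. The $k$-dimensional strata of $\Gamma$ are thus open in $\Gamma$, and $\dim(\Gamma\setminus\Gamma^\circ)<k$. Consider the $C^1$ map

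$$\Phi(x,\xi,\mu)=\big(\nabla f(x)+\nabla g(x)^\top\mu,\ \xi-g(x)\big).$$

The image of $R^n\times(\Gamma\setminus\Gamma^\circ)$ has measure zero. By Sard's theorem, so has the set of critical values of $\Phi$ on the $(n+k)$-dimensional manifold $R^n\times\Gamma^\circ$. Let $(a,b)$ lie outside both sets. Every stationary point of the perturbed Lagrangian gives a point of $R^n\times\Gamma^\circ$ at which $\Phi=(a,b)$ and the differential of this restriction is invertible. Together with regularity, this is the condition of lemma A.4(b). ∎

### Proof of Theorem 5.4

For (a) and (b) suppose $N\le m$, and put $\mu(\eta)=\nabla_1\Lambda(0,\eta)$. This smooth map carries $\{\eta\mid\nabla_2\Lambda(0,\eta)=0\}$ onto the nonnegative orthant of $R^m$. Hence $N=m$ and that set has positive measure. By analyticity it is all of $R^m$. So $\Lambda(0,\cdot)$ is constant, and the range of $\mu$ is the closed orthant.

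(a) On the half plane $\xi>0$ the derivative $\nabla_2\Lambda$ has no zero, so it has one sign. Hence $\mu'(\eta)=\lim_{\xi\downarrow0}\nabla_2\Lambda(\xi,\eta)/\xi$ does not change sign. A monotone function on $R$ that attains its minimum $0$ vanishes on a half line. Being analytic, $\mu$ vanishes identically, a contradiction.

(b) Let $e=(1,\dots,1)$. The function $e^\top\mu$ is nonnegative, and its zero set is nonempty and bounded. Choose a closed ball containing that set in its interior. As $t\downarrow0$, the quotient $(\Lambda(te,\eta)-\Lambda(0,\eta))/t$ tends to $e^\top\mu(\eta)$ uniformly on the ball. So for small $t>0$ the minimum of $\Lambda(te,\cdot)$ over the ball is attained in the interior. This gives a critical point with $\xi=te>0$, a contradiction.

For attainment put $s_i=\xi_i+\eta_i^2$ and

$$\Lambda=\sum_i\xi_is_i^2+w\sum_i\xi_i^2s_i^2+w^3/3 .$$

Stationarity in $w$ means $w=0$ and $\xi_is_i=0$ for all $i$. The $\eta$-derivatives then vanish, and $\partial\Lambda/\partial\xi_i=s_i^2$. So $(\xi_i,\mu_i)$ is $(0,\eta_i^4)$ or $(-\eta_i^2,0)$. This kernel generates $\Gamma_{\mathbb S}$ and has finitely many critical points over each pair.

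(c) We use a divisibility property of orthants known from [14]. Let $n(\xi)$ be the number of solutions $\eta$ of $\nabla_2\Lambda(\xi,\eta)=0$. It is finite and positive if $\xi<0$, since all solutions then lie over $(\xi,0)$. It is zero if some $\xi_i>0$. By (F6), $n(\xi)=\sum_l\operatorname{sign}q_l(\xi)$ at all these points, for finitely many nonzero polynomials $q_l$.

Choose $t>0$ in $R^m$ such that, in each $q_l$, one monomial is larger in absolute value at $t$ than the sum of the absolute values of the others. For example take $t_i=\rho^{\,b^i}$, with an integer $b$ above all the degrees and $\rho$ large. For $\sigma\in\{-1,1\}^m$, the sign of $q_l(\sigma_1t_1,\dots,\sigma_mt_m)$ is then a fixed monomial in $\sigma$ with coefficient $\pm1$. Its sum over $\sigma$ is $0$ or $\pm2^m$. Hence

$$n(-t)=\sum_\sigma n(\sigma_1t_1,\dots,\sigma_mt_m)$$

is a positive multiple of $2^m$.

(d) Suppose there is a regular critical point over such a pair. By lemma A.4(a), $\Gamma_{\mathbb S}$ contains a $C^1$ submanifold of dimension $\dim\mathbb S$ through $(X,U)$, with tangent space $\mathcal T$. The sum of the two components maps $\Gamma_{\mathbb S}$ homeomorphically onto $\mathbb S$. By invariance of domain, the submanifold is a neighborhood of $(X,U)$ in $\Gamma_{\mathbb S}$.

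Choose $w\ne0$, supported in one block, with $Xw=Uw=0$, and let $Q=ww^\top$. For $t\ge0$ both $(X-tQ,U)$ and $(X,U+tQ)$ lie in $\Gamma_{\mathbb S}$. Hence $(-Q,Q)\in\mathcal T$. But $\langle X'-X,U'-U\rangle\ge0$ for all $(X',U')\in\Gamma_{\mathbb S}$, so $\langle\delta X,\delta U\rangle\ge0$ on $\mathcal T$. This is a contradiction.

(e) Suppose otherwise, and take a critical point $(-1,\bar\eta)$. The function $\nabla_1\Lambda(\cdot,\bar\eta)$ is nonnegative, nondecreasing and zero at $-1$. It vanishes for $\xi\le-1$, and by analyticity for all $\xi$. Thus $\bar\eta$ minimizes the nonnegative function $\nabla_1\Lambda(\xi,\cdot)$ for every $\xi$, so $\nabla_{12}\Lambda(\xi,\bar\eta)=0$. It follows that $\nabla_2\Lambda(\xi,\bar\eta)$ does not depend on $\xi$. Then $(1,\bar\eta)$ is critical, a contradiction. ∎

## REFERENCES

1. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.
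2. J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients of stratifiable functions, SIAM J. Optim. 18 (2007), 556–572.
3. S. Burer, R. D. C. Monteiro and Y. Zhang, Solving a class of semidefinite programs via nonlinear programming, Math. Program. 93 (2002), 97–122.
4. G. Debreu, Definite and semidefinite quadratic forms, Econometrica 20 (1952), 295–300.
5. L. Ding and S. J. Wright, On squared-variable formulations for nonlinear semidefinite programming, arXiv:2502.02099.
6. G. Di Pillo and L. Grippo, A new augmented Lagrangian function for inequality constraints in nonlinear programming problems, J. Optim. Theory Appl. 36 (1982), 495–519.
7. Y. Evtushenko, Generalized Lagrange multiplier technique for nonlinear programming, J. Optim. Theory Appl. 21 (1977), 121–135.
8. L. Hörmander, Fourier integral operators I, Acta Math. 127 (1971), 79–183.
9. K. C. Kiwiel, On the twice differentiable cubic augmented Lagrangian, J. Optim. Theory Appl. 88 (1996), 233–236.
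10. E. Levin, J. Kileel and N. Boumal, The effect of smooth parametrizations on nonconvex optimization landscapes, arXiv:2207.03512.
11. H. Li and E. H. Fukuda, A smooth equality reformulation of nonlinear exponential cone optimization, arXiv:2611.09108.
12. B. F. Lourenço, E. H. Fukuda and M. Fukushima, Optimality conditions for nonlinear semidefinite programming via squared slack variables, Math. Program. 168 (2018), 177–200.
13. O. L. Mangasarian, Unconstrained Lagrangians in nonlinear programming, Computer Sciences Technical Report 174, University of Wisconsin, 1973; SIAM J. Control 13 (1975), 772–791. Numbering refers to the report.
14. C. McCrory and A. Parusiński, Topology of real algebraic sets of dimension 4: necessary conditions, arXiv:math/9809060.
15. J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
16. A. Parusiński and Z. Szafraniec, Algebraically constructible functions and signs of polynomials, Manuscripta Math. 93 (1997), 443–456.
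17. R. Polyak, Modified barrier functions (theory and methods), Math. Program. 54 (1992), 177–222.
18. R. T. Rockafellar, Augmented Lagrange multiplier functions and duality in nonconvex programming, SIAM J. Control 12 (1974), 268–285.
19. A. Shapiro, First and second order analysis of nonlinear semidefinite programs, Math. Program. 77 (1997), 301–320.
20. A. Shapiro and J. Sun, Some properties of the augmented Lagrangian in cone constrained optimization, Math. Oper. Res. 29 (2004), 479–491.
21. J. Stasica, Smooth points of a semialgebraic set, Ann. Polon. Math. 82 (2003), 149–153.
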